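# How Many Variables Does a Semidefinite Relaxation of a Quadratic Program with On-Off Constraints Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely linear, second-order cone and semidefinite constraints can approximate the convex hull of the epigraph of a positive definite quadratic with $n$ on-off constraints $0\le x_j\le z_j$. Error is measured by a multiplicative factor $K$ on the epigraph variable. The number and size of the constraints are unrestricted, and only variables are counted. For the two-variable set of Jeon, Linderoth and Miller with $a_{12}>0$, the best factor attainable by such constraints in the original space is exactly $1+a_{12}^2/a_{11}^2$, which can be arbitrarily large. For large $n$, we construct a quadratic for which factor $K$ requires $\exp(\Omega(\sqrt{n/K}/\log^{5/2}n))$ variables. Conversely, for $2\le K\le n$, every positive definite quadratic admits factor $K$ with $\exp(O(\sqrt{n/K}\log^2 n))$ variables. In this range the worst-case exponent is thus determined up to logarithmic factors.

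## 1 Introduction

Let $Q$ be a positive definite matrix, let $q(x)=x^TQx$, and consider the set

$$X=\{(x,z,v)\in\mathbb R^n\times\{0,1\}^n\times\mathbb R \mid v\ge q(x),\ 0\le x\le z\}. \tag{1}$$

Relaxations of $X$ supply bounds for portfolio selection and other mixed integer quadratic programs (MIQPs). Our aim is to determine how many variables a good relaxation must have.

When $Q$ is diagonal, the perspective reformulation [7] gives $\operatorname{conv}(X)$. For general $Q$, disjunctive programming [4] does so with $O(n2^n)$ variables. Jeon, Linderoth and Miller [13] extract $2\times2$ blocks from $Q$ and apply a Cholesky transformation to each block. This leads them to the set

$$S=\{(y,t,z)\in\mathbb R^2\times\mathbb R^2\times\{0,1\}^2 \mid t_1\ge y_1^2,\ t_2\ge y_2^2,\ 0\le a_{11}y_1+a_{12}y_2\le z_1,\ 0\le a_{22}y_2\le z_2\}, \tag{2}$$

where $a_{11},a_{22}>0$. To avoid the 17 additional variables of their disjunctive formulation, they derive four quadratic cone cuts in the space of $S$. We ask how far constraints can substitute for variables in this way.

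A *semidefinite relaxation* of $X$ with $M$ variables is a set

$$C=\{(x,z,v,w)\in\mathbb R^M \mid A(x,z,v,w)\succeq0\}$$

whose projection onto $(x,z,v)$ contains $X$. Here $A$ is an affine function whose values are symmetric matrices of any finite order. This covers every finite system of linear, second-order cone and linear matrix inequalities (LMIs). We say that $C$ has *factor* $K\ge1$ if

$$(x,z,v,w)\in C\ \Longrightarrow\ (x,z,Kv)\in\operatorname{conv}(X). \tag{3}$$

The factor governs relative root gaps. Suppose that $C$ includes the constraints $0\le x\le z\le\mathbf 1$ and $v\ge 0$, and that (3) fails at $(\hat x,\hat z,\hat v)$. Then some linear inequality $v\ge\lambda(x,z)$ valid for $X$ has $\beta:=\lambda(\hat x,\hat z)>K\hat v$. The MIQP $\min\{v+s\mid s\ge0,\ s+\lambda(x,z)\ge\beta\}$ has value at least $\beta$ over $X$, but less than $\beta/K$ over $C$.

The case $n=2$ has been studied closely since [13].

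- Frangioni, Gentile and Hungerford [8] use small disjunctive formulations of the blocks.
- Anstreicher and Burer [1] give an exact extended formulation for the hull lifted by $xx^T$. Zhang, Ouyang and Yang [21] prove their conjecture on a simpler one.
- Without upper bounds on $x$, piecewise descriptions in the original variables are given in [2, 11, 5].

For general $n$, the closest work is that of Wei, Atamtürk, Gómez and Küçükyavuz [20]. They replace $0\le x\le z$ by $x_j(1-z_j)=0$, with $x$ free. They show that $O(n^2)$ variables, one LMI and possibly exponentially many linear inequalities then describe the closed convex hull exactly. Lower bounds on semidefinite extension complexity [15, 14] concern the order of the matrix. They do not bound the number of variables, since a polytope needs no additional variables at all.

We prove three results.

1. If $a_{12}>0$, the smallest factor attained by an LMI in the space of $S$ is exactly $1+a_{12}^2/a_{11}^2$. The lower bound persists if all entries of $xx^T$ and arbitrary functions of $z$ are added as variables.
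2. For all large $n$ there is an explicit $Q$ for which every semidefinite relaxation with $M$ variables and factor $K$ satisfies
$$K=\Omega\!\left(\frac{n}{\log^5 n\,\log^2M}\right).$$
The same holds with $x\ge0$ and no upper bounds. So the theorem of [20] has no analogue for nonnegative variables, even within a factor $n^{0.99}$.
3. For every $Q\succ0$ and $2\le K\le n$, factor $K$ is attained with $\exp(O(\sqrt{n/K}\log^2n))$ variables. The number of linear inequalities in this construction is not controlled.

Section 2 describes the behavior of an arbitrary semidefinite relaxation near $x=0$. Section 3 applies this to $S$. Section 4 proves the two bounds for general $n$.

## 2 Properties of Semidefinite Relaxations of $X$

We first single out a family of valid inequalities that exploit the sign of $x$. We then show that a relaxation which approximately implies them has a factorization of a special form.

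### 2.1 One-Sided Cuts

A *test pair* is a pair $(u,z)$ with $u\in\mathbb R^n_+\setminus\{0\}$, $z\in\{0,1\}^n$, and $u_j=0$ whenever $z_j=0$. For small $\sigma>0$, the point $(\sigma u,z,\sigma^2q(u))$ lies in $X$.

A *one-sided cut* is a pair $(c,f)$, where $c\in\mathbb R^n$ and $f$ is affine and nonnegative on $\{0,1\}^n$, such that

$$c^Tu\le\sqrt{q(u)f(z)}\quad\text{for every test pair }(u,z).$$

No lower bound on $c^Tu$ is required. Inequalities of this type underlie the hull of $(x_1-x_2)^2$ found in [2].

For a one-sided cut, $v-2\sigma c^Tx+\sigma^2f(z)\ge0$ is valid for $X$ for every $\sigma>0$. Replacing $\sigma$ by $K\sigma$ and using (3), we see that a relaxation with factor $K$ satisfies

$$v-2\sigma c^Tx+K\sigma^2f(z)\ge0\qquad\forall\sigma>0. \tag{4}$$

### 2.2 Factorization near the Origin

Call a relaxation $C$ *even* if, for each $z\in\{0,1\}^n$, there are a vector $w_z$ and a vector of quadratic forms $w'_z(\cdot)$ such that $(x,z,q(x),w_z+w_z'(x))\in C$ whenever $0\le x\le z$. LMIs valid for $S$ give even relaxations. So do LMIs valid in the space $(x,xx^T,z)$ of Dong and Linderoth [6].

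The next lemma starts from the usual passage from lifts to factorizations [10] and takes a limit as $x\to0$. Infinitesimal arguments were used by Scheiderer [17] to rule out semidefinite lifts of other sets.

**Lemma 2.1.** *Let $C$ be a semidefinite relaxation with $M$ variables and factor $K$. Fix finitely many test pairs $(u_a,z_a)$ and one-sided cuts $(c_i,f_i)$. There are a finite set $\Gamma$ with $\{0,1\}\subseteq\Gamma\subseteq[0,1]$, and vectors $H_\gamma(i,a)$, $\gamma\in\Gamma$, in a Euclidean space, with the following properties.*

*(a) For all $i,a$ and $k>0$, the vector $H(k)=\sum_\gamma k^\gamma H_\gamma(i,a)$ satisfies*
$$\|H(k)\|^2=k^2q(u_a)-2k\,c_i^Tu_a+Kf_i(z_a). \tag{5}$$
*In particular, $\|H_1\|^2=q(u_a)$ and $\|H_0\|^2=Kf_i(z_a)$.*

*(b) There are matrices $P_a$, spanning a space of dimension at most $M+1$, such that for fixed $i,\gamma,\gamma'$ the product $\langle H_\gamma(i,a),H_{\gamma'}(i,a)\rangle$ is a linear function of $P_a$.*

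*(c) If $C$ is even, one can take $\Gamma=\{0,\frac12,1\}$, with $\langle H_0(i,a),H_1(i,a)\rangle$ a linear function of $u_a$ for each fixed $i$.*

*Proof.* **Certificates.** Append a diagonal entry $1$ to $A$. Then every affine function that is nonnegative on $C$ agrees on $C$ with $\langle W,A(\cdot)\rangle$ for some $W\succeq0$. To see this, restrict $A$ to the affine hull of $C$ and compress it to its range at a relative interior point. The resulting LMI defines $C$ and is strictly feasible, so conic duality applies. Let $W_i(\sigma)\succeq0$ represent inequality (4) for cut $i$.

For small $\sigma$, choose a point of $C$ above $(\sigma u_a,z_a,\sigma^2q(u_a))$ that depends semialgebraically on $\sigma$. The point of least norm will do. If $C$ is even, use the point in the definition instead. Let $P_a(\sigma)\succeq0$ be the value of $A$ at this point. For fixed $k>0$ and small $\sigma$,

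$$\sigma^{-2}\langle W_i(\sigma),P_a(k\sigma)\rangle=k^2q(u_a)-2k\,c_i^Tu_a+Kf_i(z_a). \tag{6}$$

**A basis adapted to growth rates.** As $\sigma\downarrow0$, a semialgebraic function of $\sigma$ is either eventually zero or asymptotic to a nonzero multiple of a rational power of $\sigma$ [3]. Let $T(\sigma)=\sum_aP_a(\sigma)$. For a constant vector $h$, define $\gamma(h)$ by $h^TT(\sigma)h=\Theta(\sigma^{2\gamma(h)})$, with $\gamma(h)=\infty$ if this function is eventually zero.

Since $T(\sigma)\succeq0$, the sets $\{h\mid\gamma(h)\ge\gamma\}$ form a chain of subspaces. Hence $\gamma(h)$ takes finitely many values. For each finite value $\gamma$, choose a basis of a complement of $\{\gamma(h)>\gamma\}$ in $\{\gamma(h)\ge\gamma\}$. Complete these with a basis of $\{\gamma(h)=\infty\}$.

Write the quadratic forms $P_a(\sigma)$ in this basis and the $W_i(\sigma)$ in the dual basis. The rows and columns of $P_a(\sigma)$ with exponent $\infty$ vanish for small $\sigma$. We delete them from all matrices, which preserves (6). Let $\gamma_1,\dots,\gamma_r$ be the remaining exponents, and put $\Delta(k)=\operatorname{diag}(k^{\gamma_1},\dots,k^{\gamma_r})$. Let $\Pi_\gamma$ be the projection onto the coordinates with exponent $\gamma$.

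**Limits of the points.** The matrices $\hat P_a(\sigma)=\Delta(\sigma)^{-1}P_a(\sigma)\Delta(\sigma)^{-1}$ are positive semidefinite with bounded diagonals. They are semialgebraic in $\sigma$, so they converge to matrices $P_a\succeq0$. For each $\sigma$ they span a space of dimension at most $M+1$, because $A$ is affine in $M$ variables. The same bound holds for their limits.

Let $T=\sum_aP_a$. By the choice of basis, $h^TTh>0$ for every nonzero $h$ in the range of a single $\Pi_\gamma$. If $T\Delta(k)h=0$ for all $k>0$, then linear independence of the powers $k^\gamma$ gives $T\Pi_\gamma h=0$ for every $\gamma$, so $h=0$. Consequently there is a finite set $\mathcal K\subset(0,\infty)$ with

$$\sum_{k\in\mathcal K}\Delta(k)T\Delta(k)\succ0. \tag{7}$$

**Limits of the certificates.** Let $\hat W_i(\sigma)=\sigma^{-2}\Delta(\sigma)W_i(\sigma)\Delta(\sigma)\succeq0$. The left side of (6) equals $\langle\hat W_i(\sigma),\Delta(k)\hat P_a(k\sigma)\Delta(k)\rangle$. Summing over $a$ and $k\in\mathcal K$ and using (7) shows that $\hat W_i(\sigma)$ stays bounded as $\sigma\downarrow0$. Let $W_i$ be a limit point, and define

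$$H_\gamma(i,a)=W_i^{1/2}\,\Pi_\gamma\,P_a^{1/2},$$

with the Frobenius inner product. Passing to the limit in (6) gives (5). Letting $k\to0$ and $k\to\infty$ shows that $H_\gamma=0$ for $\gamma\notin[0,1]$, and gives the norms of $H_0$ and $H_1$. Part (b) follows from $\langle H_\gamma,H_{\gamma'}\rangle=\operatorname{tr}(W_i\Pi_\gamma P_a\Pi_{\gamma'})$.

If $C$ is even, then $P_a(\sigma)=A_0(z_a)+\sigma A_1(u_a)+\sigma^2A_2(u_a,z_a)$ with $A_1$ linear. The only possible finite exponents are then $0,\frac12,1$. Moreover $\Pi_0P_a\Pi_1=\lim\sigma^{-1}\Pi_0P_a(\sigma)\Pi_1=\Pi_0A_1(u_a)\Pi_1$. This proves (c). □

## 3 The Limit of Cutting Surfaces for $S$

In this section we bound the factor of even relaxations in every dimension. We then show that the bound is attained for $S$ when $a_{12}>0$.

### 3.1 Even Relaxations

**Theorem 3.1.** *If an even semidefinite relaxation of $X$ has factor $K$, then for every $j$,*
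$$K\ge\frac{Q_{jj}}{\min\{q(u)\mid u\ge0,\ u_j=1\}}.$$

*Proof.* Let $u^*$ attain the minimum. We may assume that $u^*$ differs from the unit vector $e_j$. Define

$$c^Tu=\Big(Q_{jj}u_j-\sum_{i\ne j}|Q_{ij}|u_i\Big)\Big/\sqrt{Q_{jj}},\qquad f(z)=z_j.$$

This is a one-sided cut. Indeed, $c^Tu\le0$ when $z_j=0$, and $c^Tu\le(Qu)_j/\sqrt{Q_{jj}}\le\sqrt{q(u)}$ for all $u\ge0$.

Apply Lemma 2.1 to this cut and the test pairs $(e_j,\mathbf 1)$, $(u^*,\mathbf 1)$ and $(u^*-e_j,\mathbf 1-e_j)$. By part (c), there is a linear function $g$ with $g(u_a)=-\langle H_0,H_1\rangle$. The coefficient of $k$ in (5) gives $2\langle H_0,H_1\rangle+\|H_{1/2}\|^2=-2c^Tu_a$. Hence

$$g(u_a)\ge c^Tu_a,\qquad |g(u_a)|\le\sqrt{Kf(z_a)q(u_a)}.$$

It follows that $g(e_j)\ge\sqrt{Q_{jj}}$ and $g(u^*-e_j)=0$. By linearity, $\sqrt{Q_{jj}}\le g(u^*)\le\sqrt{Kq(u^*)}$. □

The exact formulations in [1, 21] contain additional variables that are linear in $x$ for fixed $z$. By Theorem 3.1, these cannot all be replaced by functions of $z$ and quadratic forms in $x$.

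### 3.2 The Best Factor for $S$

An LMI in $(y,t,z)$ that is valid for $S$ yields an even relaxation of $X$ through

$$x_1=a_{11}y_1+a_{12}y_2,\qquad x_2=a_{22}y_2,\qquad q(x)=y_1^2+y_2^2,\qquad v\ge t_1+t_2.$$

By the factor of the LMI we mean the factor of this relaxation.

**Theorem 3.2.** *Let $a_{12}>0$. The smallest factor attained by an LMI in $(y,t,z)$ that is valid for $S$ is $1+a_{12}^2/a_{11}^2$.*

*Proof.* We have $Q_{11}=1/a_{11}^2$. The minimum of $y_1^2+y_2^2$ subject to $x_1=1$ is $1/(a_{11}^2+a_{12}^2)$. It is attained at a positive multiple of $y=(a_{11},a_{12})$, where $x_2>0$. Theorem 3.1 gives the lower bound.

For the upper bound, rescale $x_1$ and $x_2$ so that $q(x)=x_1^2-2\rho x_1x_2+x_2^2$, where $\rho=a_{12}/\sqrt{a_{11}^2+a_{12}^2}$. The on-off constraints become $0\le x_j\le U_jz_j$ for constants $U_j>0$. Put $\theta=1-\rho^2$, so that the claimed factor is $1/\theta$, and write $v$ for $t_1+t_2$.

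To the continuous relaxation of $S$ we add the $3\times3$ LMI expressing

$$v\ge\frac{\theta x_1^2}{z_1}+\frac{(x_2-\rho x_1)^2}{z_1+z_2}, \tag{8}$$

its mirror image with the two indices exchanged, and finitely many cuts

$$\theta(c^Tx)^2\le v\,(z_1c_1^2+2\rho z_1c_1c_2+z_2c_2^2),\qquad c\in\mathbb R_+^2, \tag{9}$$

together with their mirror images. At $z=(1,1)$, inequality (8) follows from $q(x)=\theta x_1^2+(x_2-\rho x_1)^2$, and (9) follows from $(c^Tx)^2\le q(x)\,c^TQ^{-1}c$. At the other binary values of $z$, both follow by substitution.

Consider a point satisfying these constraints. By symmetry, assume $z_1\le z_2$. Let $\xi_j=x_j/z_j$, with $0/0=0$. Combine the points $(x;z)=(\xi_1,\xi_2;1,1)$, $(0,\xi_2;0,1)$ and $0$ with weights $z_1$, $z_2-z_1$ and $1-z_2$. This shows that $(x,z,\Phi)\in\operatorname{conv}(X)$, where

$$\Phi=B-D,\qquad B=z_1\xi_1^2+z_2\xi_2^2,\qquad D=2\rho z_1\xi_1\xi_2.$$

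It suffices to prove $v\ge\theta\Phi$. There are four cases.

1. If $\xi_1\le2\rho\xi_2$, then $\Phi\le z_2\xi_2^2$, and the mirror image of (8) suffices. This covers $z_1=0$.
2. If $x_2\le2\rho x_1$, then $\Phi\le z_1\xi_1^2$, and (8) suffices.
3. If $0<z_1\le\rho^2z_2$, then $\theta(z_1+z_2)\le z_2$. So (8) gives $v\ge\theta\big(x_1^2/z_1+(x_2-\rho x_1)^2/z_2\big)\ge\theta\Phi$.
4. Otherwise $(z_1/z_2,\xi_1/\xi_2)$ lies in the rectangle $[\rho^2,1]\times[2\rho,1/(2\rho^3)]$. On this rectangle $D>0$, and (9) with $c=\xi$ gives $v\ge\theta B^2/(B+D)>\theta\Phi$. For fixed $c$, the condition that the bound from (9) exceeds $\theta\Phi$ depends only on these two ratios, and it is open. By compactness, finitely many vectors $c$ cover the rectangle. We use these vectors in (9). □

When $a_{12}\ge a_{11}$, the fourth case does not occur, so (8) and its mirror image already attain the best factor.

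By contrast, the four cuts of [13] have no finite factor when $a_{12}>0$. For small $\eta>0$ they admit the point $y=(\eta/a_{11},0)$, $t=(y_1^2,0)$, $z=(\eta,1)$. At these values of $y$ and $z$, the convex hull requires $v\ge y_1^2/\eta$.

## 4 Counting Variables in Dimension $n$

We now allow arbitrary additional variables. The first three subsections prove the following theorem, and the fourth gives a nearly matching construction.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. For all large $n$, there is a rational $Q\succ0$ with condition number $n^{O(1)}$ such that every semidefinite relaxation of $X$ with $M$ variables and factor $K$ satisfies*
$$K\log^2M\ \ge\ c_0\,\frac{n}{\log^5n}.$$

Each combination of a cut and a test pair will encode a network flow with total excess one. Lemma 2.1 produces a matrix of rank at most $M+1$ that detects the color of the node holding this excess when there is only one such node. Its entries also grow slowly as further imbalances are added. We show that such a matrix must have large rank.

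The encoding and Lemma 4.2 adapt Sherstov's pattern matrix method [18]. Moving a single violation along disjoint paths is an idea from work on critical block sensitivity [12, 9]. The last step follows the degree argument of Nisan and Szegedy [16].

### 4.1 The Quadratic and Its Cuts

Fix $\ell\ge4$, and put $N=2^\ell$ and $L=4\ell$. The butterfly network has node set $V=\{0,\dots,\ell\}\times\mathbb F_2^\ell$. Its arc set $E$ contains an arc from $(t-1,i)$ to $(t,i')$ whenever $i$ and $i'$ agree outside coordinate $t$. Nodes $(0,i)$ are *inputs* and nodes $(\ell,i)$ are *outputs*. An output $(\ell,i)$ is *red* if $i_1=1$. All other nodes are *blue*.

A *flow* is any vector $F\in\{0,\dots,L-1\}^E$. A *supply* is a vector $\chi\in\mathbb Z^V$ with $\sum_p\chi_p=1$ and $|\chi_p|\le2L$. The *excess* at node $p$ is $\chi_p$ plus inflow minus outflow. The excesses sum to one, and each is at most $4L$.

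Let $\Sigma=\{0,1\}\times\mathbb Z_L$, and let $E(p)$ be the set of arcs incident with $p$. There is one variable $x_{p,\beta}$ for each node $p$ and each $\beta\in\Sigma^{E(p)}$. All degrees are two or four, so

$$4L^2|V|\le n\le16L^4|V|=O(N\ell^5). \tag{10}$$

Define the linear forms

$$m_p(x)=\sum_\beta x_{p,\beta},\qquad m_{p,e,\varsigma}(x)=\sum_{\beta:\ \beta_e=\varsigma}x_{p,\beta}\qquad(e\in E(p),\ \varsigma\in\Sigma).$$

Fix a node $o$. Let $Rx$ list the differences $m_p-m_o$ for all nodes $p$, and $m_{p',e,\varsigma}-m_{p,e,\varsigma}$ for all arcs $e=(p,p')$ and all $\varsigma\in\Sigma$. The matrix $R$ has at most $5L|V|\le n$ rows. Our quadratic is

$$q(x)=\tfrac12m_o(x)^2+2L^2n\|Rx\|^2+\frac{\|x\|^2}{2|V|}. \tag{11}$$

It is positive definite, with condition number $n^{O(1)}$.

The test pairs are indexed by *labelings* $b\in\Sigma^E$. Let $u_b=z_b$ be the binary vector with a one in coordinate $(p,b|_{E(p)})$ for each node $p$. Then $Ru_b=0$ and $q(u_b)=1$.

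The cuts are indexed by a supply $\chi$ and a *table* $\alpha\in\mathbb Z_L^{E\times\{0,1\}}$. The table decodes the symbol $(\iota,t)$ on arc $e$ as the flow value $(\alpha_{e,\iota}+t)\bmod L$. Thus $\alpha$ and $b$ determine a flow $F(\alpha,b)$. Likewise, $\chi$, $\alpha$ and $\beta\in\Sigma^{E(p)}$ determine an excess $\lambda_{p,\beta}$ at $p$. Obtain $c$ from $\lambda$ by replacing its positive entries at blue nodes with zero, and let

$$f(z)=4\sum\{z_{p,\beta}\mid p\text{ is red},\ \lambda_{p,\beta}>0\}.$$

**Lemma 4.1.** *For every $\chi$ and $\alpha$, the pair $(c,f)$ is a one-sided cut for (11).*

*Proof.* Write $F_e(\varsigma)$ for the decoded value of $\varsigma$ on $e$. Since $\sum_p\chi_p=1$,

$$\lambda^Tx=m_o+\sum_p\chi_p(m_p-m_o)+\sum_{e=(p,p')}\sum_\varsigma F_e(\varsigma)\,(m_{p',e,\varsigma}-m_{p,e,\varsigma}).$$

Thus $\lambda^Tx=m_o(x)+y^TRx$ for a vector $y$ with $\|y\|^2\le4L^2n$. Hence $(\lambda^Tx)^2\le2m_o^2+8L^2n\|Rx\|^2\le4q(x)$.

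Let $(u,z)$ be any test pair. If $f(z)=0$, then $u$ vanishes wherever $c$ is positive, so $c^Tu\le0$. Otherwise $f(z)\ge4$, and $u\ge0$ gives $c^Tu\le\lambda^Tu\le2\sqrt{q(u)}$. □

### 4.2 A Matrix of Low Rank

Let $C$ have $M$ variables and factor $K$. We may assume $K\le n$. Apply Lemma 2.1 to the test pairs and cuts above. Put $\kappa=4K$ and

$$G_\chi(\alpha,b)=\langle H_1,\ \kappa H_1-H(\kappa)\rangle.$$

By Lemma 2.1(b), each matrix $G_\chi$ has rank at most $M+1$.

For the supply $\chi$ and the flow $F(\alpha,b)$, let $r$ be the number of red nodes with positive excess. Let $s$ be the sum of the positive excesses at blue nodes. Then $f(z_b)=4r$ and $c^Tu_b=1-s$, so

$$\|H_1\|=1,\qquad\|H(k)\|^2=k^2-2k(1-s)+\kappa r.$$

Call $(\chi,F)$ *critical* at an output if the excess is one there and zero at every other node. We have three facts.

- **(G1)** If $(\chi,F(\alpha,b))$ is critical at a blue output, then $G_\chi(\alpha,b)=0$. Here $\|H(k)\|^2=k^2$. Letting $k\to0$ shows that $H_\gamma=0$ for all $\gamma<1$, so $H(\kappa)=\kappa H_1$.
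- **(G2)** If it is critical at a red output, then $G_\chi(\alpha,b)\ge\kappa-\sqrt{\kappa^2-\kappa}\ge\frac12$.
- **(G3)** If its positive excesses sum to $T$, then $|G_\chi(\alpha,b)|\le2\kappa+\sqrt{2\kappa T}$. This holds because $r+2s\le2T$.

Since $2T\le8L|V|\le n$, all entries of $G_\chi$ have absolute value at most $10n$.

Let $h_\chi(F)$ be the average of $G_\chi(\alpha,b)$ over all $(\alpha,b)$ with $F(\alpha,b)=F$. This function inherits (G1)–(G3). Put

$$d=\left\lceil\log_2\big((160n)^2(M+1)\big)\right\rceil=O(\log M).$$

**Lemma 4.2.** *For each $\chi$, the function $h_\chi$ is uniformly within $1/16$ of a sum of real functions, each of which depends on at most $d$ arcs.*

*Proof.* Let $\zeta$ be a primitive $L$th root of unity. Take $\alpha$ and $b=(\iota_e,t_e)_{e\in E}$ independent and uniform, so that $F(\alpha,b)$ is uniform. For $\xi\in\mathbb Z_L^E$ with support $J$, the Fourier coefficient of $h_\chi$ is

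$$\hat h(\xi)=\mathbb E\big[G_\chi(\alpha,b)\,\zeta^{-\xi\cdot F(\alpha,b)}\big]=2^{-|J|/2}\sum_{\tau\in\{0,1\}^J}\mathbb E\big[\phi_{\xi,\tau}(\alpha)\,G_\chi(\alpha,b)\,\psi_{\xi,\tau}(b)\big],$$

where

$$\phi_{\xi,\tau}(\alpha)=\zeta^{-\sum_{e\in J}\xi_e\alpha_{e,\tau_e}},\qquad\psi_{\xi,\tau}(b)=2^{|J|/2}\,\mathbf 1[\iota|_J=\tau]\,\zeta^{-\xi\cdot t}.$$

As $(\xi,\tau)$ varies, each of these two families is orthonormal under the uniform measure. The absolute values of all the expectations on the right therefore sum to at most the trace norm of the operator with kernel $G_\chi$. That norm is at most $\sqrt{M+1}\,(\mathbb E\,G_\chi^2)^{1/2}$. Hence

$$\sum_\xi2^{|\operatorname{supp}\xi|/2}\,|\hat h(\xi)|\le10n\sqrt{M+1}.$$

Deleting the Fourier terms with more than $d$ arcs in their support changes $h_\chi$ by at most $2^{-d/2}\cdot10n\sqrt{M+1}\le1/16$. Take real parts of the remaining terms. □

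### 4.3 The Lower Bound

For $i,j\in\mathbb F_2^\ell$, let $\pi_{i,j}$ be the incidence vector of the path from input $i+j$ to output $i$. At level $t$ this path visits $i+(0,\dots,0,j_{t+1},\dots,j_\ell)$. For fixed $j$, the paths $\pi_{i,j}$ are therefore node-disjoint.

**Lemma 4.3.** *There are a pair $(\chi,F)$ critical at some output $j$, and a set $I$ of $N/16$ other outputs, such that $F+\pi_{i,j}$ is a flow for all $i\in I$ and the differences*
$$h_\chi(F+\pi_{i,j})-h_\chi(F),\qquad i\in I,$$
*are either all at least $1/4$ or all at most $-1/4$.*

*Proof.* For each flow $F$ and output $j$, exactly one supply makes $F$ critical at $j$. The required vector sums to one and has entries of absolute value at most $2L-1$. So there are $NL^{|E|}$ critical pairs.

Consider triples $(F^*,i,j)$, where $i$ is a red output, $j$ is a blue output, and $F^*$ is a flow that is positive on all arcs of $\pi_{i,j}$ and $\pi_{j,i}$. There are at least

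$$(N/2)^2\,(1-2\ell/L)\,L^{|E|}=N^2L^{|E|}/8$$

such triples. The two paths start at the same input. Hence the supply $\chi$ that makes $F^*-\pi_{i,j}$ critical at $j$ also makes $F^*-\pi_{j,i}$ critical at $i$. By (G1) and (G2), the values of $h_\chi$ at these two flows differ by at least $1/2$. One of them differs from $h_\chi(F^*)$ by at least $1/4$.

Assign the triple to that critical pair, together with the endpoint of the removed path. These data determine the triple. Some critical pair thus receives at least $N/8$ distinct endpoints, and at least half of them give differences of the same sign. □

**Lemma 4.4.** *Let $\kappa\ge4$ and let $m$ be a positive integer. Suppose a real polynomial $P$ of degree at most $d$ satisfies $|P(1)-P(0)|\ge1/8$ and*
$$|P(t)|\le2\kappa+\sqrt{2\kappa(t+1)}+1/16\qquad(t=0,\dots,m).$$
*Then $d^2\ge2^{-17}m/\kappa$.*

*Proof.* The polynomial $g(t)=(P(t)-P(0))^2/t$ has degree less than $2d$ and is nonnegative on $[0,m]$. It satisfies $g(0)=0$ and $g(1)\ge1/64$. For integers $t\in[\kappa,m]$ we have $|P(t)|\le5\sqrt{\kappa t}$ and $|P(0)|\le3\kappa\le3\sqrt{\kappa t}$, so $g(t)\le64\kappa$.

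Let $B=g(t^*)$ be the maximum of $g$ on $[0,m]$. Markov's inequality for polynomials gives $|g'|\le\theta B$ on this interval, where $\theta=8d^2/m$. Suppose that $\theta<2^{-14}/\kappa$.

From $g(0)=0$ we get $B\le\theta Bt^*$, so $t^*\ge1/\theta>\kappa+1$. Hence

$$64\kappa\ge g(\lfloor t^*\rfloor)\ge(1-\theta)B\ge B/2.$$

Then $g(1)\le\theta B\le1/128$, a contradiction. □

*Proof of Theorem 4.1.* Take $\chi,F,j,I$ from Lemma 4.3. For $y\in\{0,1\}^I$, put $F_y=F+\sum_{i\in I}y_i\pi_{i,j}$. The paths are disjoint, so $F_y$ is a flow and each of its coordinates depends on at most one $y_i$. Its positive excesses sum to $1+\sum_iy_i$.

By Lemma 4.2, the function $y\mapsto h_\chi(F_y)$ is within $1/16$ of a multilinear polynomial of degree at most $d$. The average of this polynomial over $\{y\mid\sum_iy_i=t\}$ is a univariate polynomial $P(t)$ of degree at most $d$. Lemma 4.3 gives $|P(1)-P(0)|\ge1/8$, and (G3) gives the growth bound in Lemma 4.4. With $m=N/16$ and $\kappa=4K$, we obtain

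$$Kd^2\ge2^{-23}N.$$

Together with (10) and $d=O(\log M)$, this proves the theorem for the dimensions constructed.

For other $n$, take the largest $\ell$ that fits and pad $Q$ with an identity block. We still have $N=\Omega(n/\log^5n)$. Setting the new coordinates of $x$ and $z$ to zero in a relaxation gives a relaxation of the unpadded set, with the same factor and no more variables. □

The proof uses only points with $x$ near zero, and one-sided cuts are valid without upper bounds. Theorem 4.1 therefore also holds when $0\le x\le z$ is replaced by $x\ge0$, $x_j(1-z_j)=0$, and the closed convex hull is used in (3). The contrast with the $O(n^2)$ variables of [20] is due to the sign constraints alone.

### 4.4 A Nearly Matching Relaxation

As in [20], our relaxation consists of a polytope and one LMI. The additional variables come from a polynomial approximation of $\sqrt{f(z)}$. Its degree must not depend on the coefficients of $f$.

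**Lemma 4.5.** *Let $n\ge2$, let $1\le g\le n$ be an integer, and let $f$ be affine and nonnegative on $\{0,1\}^n$. There is a polynomial $P$ of degree $O(\sqrt{n/g}\log n)$ with $\sqrt f\le P\le1.1\sqrt{gf}$ on $\{0,1\}^n$. The implied constant is absolute.*

*Proof.* We can write $f$ as a positive combination of at most $n+1$ literals, each equal to $1$, $z_j$ or $1-z_j$. Split these terms into $g$ groups of size at most $s=\lceil(n+1)/g\rceil\ge2$. The square roots of the group sums add up to a number between $\sqrt f$ and $\sqrt{gf}$. So it suffices to approximate the square root of one group sum from above within a factor $1.1$.

There are polynomials $\varphi$ and $\nu$ of degree $O(\sqrt s\log s)$ such that $\nu(0)=1$ and

$$\sqrt t\le\varphi(t)\le1.05\sqrt t,\qquad0\le\nu(t)\le\frac1{25s}\qquad(1\le t\le s).$$

To see this, let $\varrho=(\sqrt s+1)/(\sqrt s-1)$. The squared Chebyshev polynomial of degree $k$ for $[1,s]$, normalized to equal one at $0$, is at most $4\varrho^{-2k}$ on $[1,s]$. This gives $\nu$. The function $\sqrt t$ is analytic and bounded by $\sqrt{s+1}$ inside the ellipse through $0$ with foci $1$ and $s$. By Bernstein's theorem [19, Theorem 8.2], it has a degree-$k$ approximation on $[1,s]$ with error at most $2\sqrt{s+1}\,\varrho^{-k}/(\varrho-1)$. Make this error at most $1/40$ and add $1/40$ to obtain $\varphi$.

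Write the group sum as $f'=\sum_jf_jl_j$, with literals $l_j$ and weights $f_1\ge f_2\ge\dots>0$. Consider the polynomial

$$\sum_jl_j\;\nu\Big(\sum_{i<j}l_i\Big)\,\sqrt{f_j}\;\varphi\Big(\sum_{i\ge j}\frac{f_i}{f_j}l_i\Big).$$

It vanishes if all literals are zero. Whenever $l_j=1$, the argument of $\varphi$ lies in $[1,s]$. The first literal equal to one contributes between $\sqrt{f'}$ and $1.05\sqrt{f'}$. Each later one contributes between $0$ and $1.05\sqrt{f'}/(25s)$. The total is at most $1.1\sqrt{f'}$. □

**Theorem 4.2.** *For every $Q\succ0$ and $2\le K\le n$, the set $X$ has a semidefinite relaxation with factor $K$ and $\exp(O(\sqrt{n/K}\log^2n))$ variables. The implied constant does not depend on $Q$.*

*Proof.* Let $g=\lfloor K/2\rfloor$. Let $\mu(z)$ be the vector of all multilinear monomials in $z$ up to the degree bound of Lemma 4.5. Choose a polyhedral norm $|\cdot|$ with $|x|\le\sqrt{q(x)}\le1.1|x|$. Choose $\delta>0$ such that $q(x)\le\delta^2$ implies $\|x\|_\infty\le1$.

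Call $x\in[0,1]^n$ *small* if $|x|\le\delta/22$ and *large* if $|x|\ge\delta/22$. By compactness, some maximum $\tilde q$ of finitely many tangent planes of $q$ satisfies $\tilde q\le q\le2\tilde q$ at all large points. Let $\mathcal P$ be the convex hull of the following points $(x,z,\omega,w,W)$, taken over all binary $z$ and $0\le x\le z$:

$$\big(x,\ z,\ 0,\ |x|\mu(z),\ \mu(z)\mu(z)^T\big)\ \text{ for small }x,\qquad\big(x,\ z,\ \tilde q(x),\ 0,\ 0\big)\ \text{ for large }x.$$

These points form a finite union of polytopes, so $\mathcal P$ is a polytope. Define $C$ by

$$(x,z,\omega,w,W)\in\mathcal P,\qquad\begin{pmatrix}v-\omega&w^T\\ w&W\end{pmatrix}\succeq0. \tag{12}$$

The displayed points show that $C$ is a relaxation of $X$. It has the stated number of variables.

The set $\operatorname{conv}(X)$ is the sum of a compact convex set and the ray in direction $v$. So it is the epigraph of a closed convex function, which is the supremum of its affine minorants. It suffices to take an inequality $v\ge2c^Tx-f(z)$ valid for $X$, with $f$ affine, and to prove $Kv\ge2c^Tx-f(z)$ on $C$.

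Setting $x=0$ shows that $f\ge0$ on $\{0,1\}^n$. Let $P(z)=p^T\mu(z)$ be the polynomial from Lemma 4.5. Take binary $z$ and nonzero $x$ with $0\le x\le z$. For $0<\tau\le\delta$, the valid inequality at the point $\tau x/\sqrt{q(x)}$ reads

$$2\tau\,c^Tx\le\sqrt{q(x)}\,(\tau^2+f(z)).$$

Take $\tau=\min\{\delta,\sqrt{f(z)}\}$, or let $\tau\to0$ if $f(z)=0$. This gives $c^Tx\le\sqrt{q(x)}\,\big(\sqrt{f(z)}+f(z)/\delta\big)$, which also holds at $x=0$. For small $x$ we have $\sqrt{q(x)}\le\delta/20$, and therefore

$$2c^Tx-f(z)\le2.2|x|P(z)-0.9f(z)\le2.2|x|P(z)-\theta P(z)^2,\qquad\theta=\frac{0.9}{1.21g}.$$

For large $x$ we have $2c^Tx-f(z)\le q(x)\le2\tilde q(x)$. So the linear inequality

$$2c^Tx-f(z)\le2\omega+2.2\,p^Tw-\theta\,p^TWp$$

holds at all points generating $\mathcal P$, and hence on $\mathcal P$. The LMI in (12) gives

$$2.2\,p^Tw-\theta\,p^TWp\le\frac{1.21}{\theta}(v-\omega)\le2g(v-\omega).$$

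Since $v\ge\omega\ge0$, we conclude that $2c^Tx-f(z)\le2gv\le Kv$. □

## 5 Conclusions

For $a_{12}>0$, no finite family of quadratic cone or semidefinite cutting surfaces in the space of $S$ improves on the factor $1+a_{12}^2/a_{11}^2$, and an LMI attains this factor. In dimension $n$, with $2\le K\le n$, the logarithm of the number of variables that a semidefinite relaxation needs for factor $K$ is $\sqrt{n/K}$ in the worst case, up to powers of $\log n$.

These results concern relative error, and the lower bounds arise where $x$ is small compared with its upper bounds. They do not limit additive approximation, for which finitely many linear cuts in the original space suffice.

The logarithmic gap between Theorems 4.1 and 4.2 remains open. So does the worst-case number of variables in an exact formulation, which lies between $\exp(\Omega(\sqrt n/\log^{5/2}n))$ and the $O(n2^n)$ of disjunctive programming.
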